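# Query Complexity of Nonparametric Mean-Field Variational Inference with Application to Sample Average Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how many gradient evaluations are needed to compute the best product approximation of a strongly log-concave distribution on $\mathbb R^d$ with condition number $\kappa$. No parametric form is imposed on the marginals. We show that $\widetilde O(\kappa d/\epsilon)$ evaluations suffice to come within $\epsilon\le d$ of the optimal KL divergence. Conversely, once $d$ exceeds a polylogarithmic threshold, every algorithm that makes $T\ge\kappa$ evaluations has worst-case error $\widetilde\Omega(\kappa d/T)$, even in squared Wasserstein distance. The upper bound rests on two tools: 1) A convex program with $J$ atoms per coordinate whose discretization error does not depend on $\kappa$. 2) A uniform bound on the Monte Carlo error of this program in which $J$ enters only logarithmically. As an application, we show that a fixed set of draws, whose size does not depend on $d$, recovers the nonparametric mean-field approximation to any prescribed average accuracy per coordinate.

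## 1 Introduction

In this work we study the cost of mean-field variational inference when the target $\pi\propto e^{-V}$ on $\mathbb R^d$ is available only through queries $z\mapsto(V(z),\nabla V(z))$. The object to be computed is
$$q^*=\operatorname*{argmin}_{q=q_1\times\cdots\times q_d}\mathrm{KL}(q\|\pi),$$
where the minimum is over all product probability measures. We measure the error of a product measure $q$ by
$$\mathcal E(q):=\mathrm{KL}(q\|\pi)-\mathrm{KL}(q^*\|\pi)\qquad\text{and by}\qquad W_2^2(q,q^*),$$
where $W_2$ is the 2-Wasserstein distance.

Suppose that $V$ is $1$-strongly convex, has a $\kappa$-Lipschitz gradient, and is approximately minimized at the origin (Assumption 2.1). We prove that there are absolute constants $c,C>0$ such that, whenever $T\ge\kappa\ge2$ and $d\ge C\log^3T$,
$$\frac{c\,\kappa d}{T\log^{17}T}\;\le\;\inf_{\hat q}\sup_V\mathbb E\,W_2^2(\hat q,q^*)\;\le\;2\inf_{\hat q}\sup_V\mathbb E\,\mathcal E(\hat q)\;\le\;\frac{C\,\kappa d\log^3T}{T}.\tag{1.1}$$
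The infima are over adaptive randomized algorithms that make at most $T$ queries and return a product measure. Thus the optimal error decays at the parametric Monte Carlo rate, although each marginal is an infinite-dimensional unknown.

### 1.1 Contributions

- In Theorem 2.3 we reduce the mean-field problem to a finite-dimensional convex program. With $J$ atoms per coordinate the loss is $O(d\log J/J)$, regardless of $\kappa$.
- In Theorem 3.1 we bound the Monte Carlo error of this program in the geometry defined by its entropy term. This replaces the factor $J$ of a Euclidean variance bound by $\log^2J$.
- In Theorem 4.1 we use these tools to obtain the upper bound in (1.1).
- In Theorem 5.1 we prove the lower bound in (1.1). In particular, the linear dependence on $\kappa$ cannot be accelerated to $\sqrt\kappa$.
- In Theorem 6.1 we show that minimizing a deterministic objective built from $J$ fixed draws gives $d^{-1}\mathbb EW_2^2=O(\kappa\log^2J/J)$ in every dimension.

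### 1.2 Related Works

Mean-field inference is reviewed in [2]. For strongly log-concave targets, uniqueness and log-concavity of $q^*$ were established by Lacker, Mukherjee and Yeung [14]. Coordinate ascent converges linearly in this setting [1, 15]. However, each of its steps requires $(d-1)$-dimensional integrals of $V$, so these results do not bound the number of queries.

Closest to our work is that of Jiang, Chewi and Pooladian [10]. They use the convexity of the problem in the one-dimensional transport maps, as we do, and restrict those maps to the cone generated by a finite dictionary. For their stochastic gradient method, the query bound exceeds $d/\epsilon$ by a polynomial in $\kappa$ and in the dictionary size, which itself grows polynomially with $\kappa$ and $d/\epsilon$. Du, Wang, Zhang and Zhong [6] analyze a particle method in which both the number of particles and the number of steps grow polynomially with $d/\epsilon$. These works leave open whether the nonparametric problem is polynomially more expensive than a parametric Monte Carlo problem. The bound (1.1) shows that it is not. We know of no earlier query lower bound for computing $q^*$.

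For location-scale families, stochastic gradient methods are analyzed in [13] and, with nearly dimension-independent rates, in [12]. Sample average approximation, in which the draws are fixed once and then reused, was studied for variational inference by Giordano, Ingram and Broderick [8] and by Burroni, Domke and Sheldon [3]. The analysis in [8] explains why few draws suffice for the Gaussian mean-field family when the target is approximately normal or has a global-local structure. It also shows that the method can fail for more expressive families. Theorem 6.1 covers every target in our class and the full nonparametric mean-field family.

Several of our ingredients are classical. Approximating an entropy by logarithms of spacings is standard in statistics [22] and in Lagrangian schemes for diffusions [9]. The iteration in Section 4 is a proximal, streaming form of stochastic variance-reduced gradient descent [7, 11, 23]. The hard instances in Section 5 are built from random polytopes of the kind introduced by Nazarov [19], which were used to prove lower bounds for convexity testing in [5].

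## 2 A Convex Program for the Mean-Field Approximation

Throughout the paper we work under the following conditions.

**Assumption 2.1.** The function $V:\mathbb R^d\to\mathbb R$ is differentiable and, for a known $\kappa\ge1$:

1. $V-\frac12|\cdot|^2$ is convex.
2. $\nabla V$ is $\kappa$-Lipschitz.
3. $V(0)\le\min V+d$.

*Remark.* An $\alpha$-strongly convex and $\beta$-smooth potential reduces to this case by rescaling, with $\kappa=\beta/\alpha$ and with $\alpha W_2^2$ in place of $W_2^2$. Condition 3 is used only for initialization. Starting from any $z_0$, accelerated gradient descent [20] finds a suitable origin in $O(\sqrt\kappa\log(2+(V(z_0)-\min V)/d))$ queries.

We will use the following inequalities for smooth convex functions [20, Theorem 2.1.5]:
$$|\nabla V(z)-\nabla V(z')|^2\le2\kappa\big(V(z)-V(z')-\nabla V(z')\cdot(z-z')\big),\tag{2.1}$$
$$|\nabla V(z)-\nabla V(z')|^2\le\kappa\,(\nabla V(z)-\nabla V(z'))\cdot(z-z').\tag{2.2}$$
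Writing $\operatorname{Ent}$ for differential entropy, $\mathrm{KL}(q\|\pi)$ differs by a constant from $\mathcal F(q):=E_q[V]-\sum_i\operatorname{Ent}(q_i)$. The next lemma collects known facts (cf. [14]), and Appendix A recalls the proof.

**Lemma 2.2.** The minimizer $q^*$ exists and is unique. Moreover:

1. $q_i^*\propto e^{-V_i}$, where $V_i(s)$ is the integral of $V$ over the other marginals of $q^*$ with the $i$th coordinate fixed at $s$.
2. $E_{q^*}[\nabla V]=0$.
3. $W_2^2(q,q^*)\le2\mathcal E(q)$ for every product measure $q$.

Fix an integer $J\ge2$ and put $\ell:=\log(eJ)$, so that $\ell>1.69$. Equip $\mathbb R^{d\times J}$ with the inner product $\langle x,y\rangle:=J^{-1}\sum_{i,j}x_{ij}y_{ij}$ and its norm $\|\cdot\|$. For $u\in[J]^d$ define
$$x(u):=(x_{1,u_1},\dots,x_{d,u_d})\in\mathbb R^d.$$
We let $U$ be uniform on $[J]^d$, so that $\mathbb E|x(U)|^2=\|x\|^2$.

The gaps of $x$ are $\delta_{ij}(x):=x_{i,j+1}-x_{ij}$ for $1\le j<J$. Let $\mathcal C$ be the open cone on which all gaps are positive. For $x\in\mathcal C$ define
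$$H_i(x):=\frac1{J-1}\sum_{j=1}^{J-1}\log\big(J\delta_{ij}(x)\big),\qquad f(x):=\mathbb E\,V(x(U)),\qquad\psi:=-\sum_{i=1}^dH_i,\qquad F:=f+\psi.$$
The function $f$ is $1$-strongly convex and $\kappa$-smooth with respect to $\|\cdot\|$, and $\psi$ is convex.

To turn $x\in\mathcal C$ into a density, let $S$ be uniform on $[0,1]^d$ and independent of $U$. Define $q_x$ to be the law of the vector $Y$ with coordinates
$$Y_i:=(1-S_i)\,x_{i,U_i}+S_i\,x_{i,U_i+1},\qquad x_{i,J+1}:=x_{i,1}.\tag{2.3}$$
This is a product of histograms.

**Theorem 2.3.** For all $x,y\in\mathcal C$ we have
$$\mathcal E(q_x)\le F(x)-\inf_{\mathcal C}F+\frac{4d\ell}{J}\qquad\text{and}\qquad W_2(q_x,q_y)\le\|x-y\|.$$

*Remark.* The bound is free of $\kappa$ because the passages from atoms to densities and back are both conditional expectations, so neither can increase the mean of $V$. The cyclic convention in (2.3) is chosen for this reason.

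*Proof.* **From atoms to densities.** Given $(U,S)$, independently for each $i$, let $U_i'=U_i$ with probability $1-S_i$ and $U_i'=U_i+1$ (modulo $J$) otherwise. Then $U'$ is uniform on $[J]^d$ and $Y=\mathbb E[x(U')\mid U,S]$. Jensen's inequality gives $\mathbb EV(Y)\le f(x)$. Applying the same argument to $|\cdot|^2$ and the array $x-y$ proves the Wasserstein bound.

Fix $i$, write $\delta_j=\delta_{ij}(x)$, and put $r_j:=\delta_j/\sum_k\delta_k$. The $i$th marginal of $q_x$ is uniform on each interval $[x_{ij},x_{i,j+1}]$ and gives it mass $(1+r_j)/J$. Its entropy is therefore
$$\sum_j\frac{1+r_j}J\log\frac{J\delta_j}{1+r_j}=\frac{J-1}JH_i(x)+\frac1J\sum_jr_j\log(J\delta_j)-\frac1J\sum_j(1+r_j)\log(1+r_j).$$
Chebyshev's sum inequality gives $\sum_jr_j\log(J\delta_j)\ge H_i(x)$, and $(1+r)\log(1+r)\le2r$ on $[0,1]$. Hence the entropy is at least $H_i(x)-2/J$, and
$$\mathcal F(q_x)\le F(x)+2d/J.\tag{2.4}$$

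**From densities to atoms.** Let $Q_i$ be the quantile function of $q_i^*$ and set $\bar x_{ij}:=J\int_{(j-1)/J}^{j/J}Q_i$. Then $\bar x\in\mathcal C$, and Jensen's inequality gives $f(\bar x)\le E_{q^*}[V]$.

Fix $i$ and write $Q=Q_i$ and $\mathsf h=\operatorname{Ent}(q_i^*)=\int_0^1\log Q'$. Define
$$\Lambda_j(s):=(1-|Js-j|)_+\quad(1\le j<J),\qquad\Lambda_0(s):=(1-J\min\{s,1-s\})_+.$$
These $J$ functions sum to one on $[0,1]$, and each has integral $1/J$. Since $\delta_{ij}(\bar x)=\int\Lambda_jQ'$, concavity of the logarithm gives
$$(J-1)H_i(\bar x)\ge J\int(1-\Lambda_0)\log Q'=J\mathsf h-J\int\Lambda_0\log Q'.$$
The function $1/Q'=q_i^*\circ Q$ has the decreasing derivative $-V_i'\circ Q$, so it is concave. It follows that $1/Q'(s)\ge\min\{s,1-s\}\max q_i^*$. Since $\mathsf h\ge-\log\max q_i^*$, we obtain $\log Q'(s)\le\mathsf h-\log\min\{s,1-s\}$. Therefore
$$J\int\Lambda_0\log Q'\le\mathsf h+2\int_0^1(1-s)\log\frac Js\,ds=\mathsf h+\log J+\frac32.$$
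Thus $H_i(\bar x)\ge\mathsf h-(\log J+\frac32)/(J-1)$, and so
$$\inf_{\mathcal C}F\le\mathcal F(q^*)+d(2\log J+3)/J.\tag{2.5}$$
Combining (2.4) and (2.5) with $2\log J+5\le4\ell$ completes the proof. ∎

### 2.1 Properties of the Minimizer

The function $F$ is strongly convex and tends to $+\infty$ at the boundary of $\mathcal C$. It therefore has a unique minimizer $x^*\in\mathcal C$, and $\nabla F(x^*)=0$. Write $\delta_{ij}^*:=\delta_{ij}(x^*)$. For $1\le j<J$ define
$$a_j:=\frac1j+\frac1{J-j},\qquad\chi_j(k):=1_{k\le j}-\frac jJ,$$
and note that $\sum_ja_j\le2\ell$.

**Lemma 2.4.** Let $X:=x^*(U)$ and $s_i^2:=\mathbb E[\partial_iV(X)^2]$. Then:

1. $\sum_is_i^2\le\kappa d$.
2. $\delta_{ij}^*\le a_j$ for all $i,j$.
3. $J\delta_{ij}^*\,\mathbb E\big[\partial_iV(X)^2\chi_j(U_i)^2\big]\le2s_i^2+4\kappa+8\kappa\ell$ for all $i,j$.

*Remark.* Part 2 plays the role that Caffarelli's contraction theorem [4] plays in [10]. Part 3 says that the gradient noise acting on a gap can be large only when that gap is small, which is when the entropy resists changes to it most strongly.

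*Proof.* Fix $i$ and write $x_j=x_{ij}^*$ and $\delta_j=\delta^*_{ij}$. Let $G_j$ be the value of $\partial_iV$ at $X$ with its $i$th coordinate replaced by $x_j$. Put $g_j:=\mathbb EG_j$ and $v_j:=\mathbb EG_j^2$. Define $\rho:=J/(J-1)\le2$, $p_j:=\rho/\delta_j$ for $1\le j<J$, and $p_0=p_J:=0$.

The equation $\nabla F(x^*)=0$ reads
$$g_j=p_{j-1}-p_j,\qquad1\le j\le J.\tag{2.6}$$
Summation by parts gives
$$\sum_jg_j=0,\qquad\sum_jx_jg_j=\sum_{j<J}p_j\delta_j=J.\tag{2.7}$$

**Part 1.** By (2.7), $\mathbb E\nabla V(X)=0$ and $\mathbb E[X\cdot\nabla V(X)]=d$. Applying (2.2) to $X$ and an independent copy of $X$, and taking expectations, gives $2\,\mathbb E|\nabla V(X)|^2\le2\kappa d$.

**Part 2.** Put $b_j:=j(J-j)/J$ for $0\le j\le J$. For $1\le j<J$ we have $b_j=1/a_j\le J/4$ and $2b_j-b_{j-1}-b_{j+1}=2/J$.

Let $\theta:=\min_{1\le k<J}p_k/b_k$, and let $j$ attain the minimum. The sequence $p-\theta b$ is nonnegative and vanishes at $j$. Strong convexity and (2.6) therefore give
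$$\frac{4\rho}{\theta J}\le\frac\rho{\theta b_j}=\delta_j\le g_{j+1}-g_j=2p_j-p_{j-1}-p_{j+1}\le\frac{2\theta}J.$$
Hence $\theta^2\ge2\rho\ge\rho^2$. It follows that $\delta_k=\rho/p_k\le\rho/(\theta b_k)\le a_k$ for every $k$.

**Part 3.** As a function of the $i$th coordinate, $\partial_iV$ is increasing and $\kappa$-Lipschitz. Thus $(G_j-G_k)^2\le\kappa(x_j-x_k)(G_j-G_k)$, and so
$$v_j\le2v_k+2\kappa(x_j-x_k)(g_j-g_k).$$
Let $m:=J^{-1}\sum_kx_k$. Averaging over $k$ and using (2.7) gives
$$v_j\le2s_i^2+2\kappa+2\kappa(x_j-m)g_j.$$
By Part 2, $|x_j-m|\le2\ell$. Using (2.6), for $1\le j<J$ we obtain
$$\sum_{k\le j}(x_k-m)g_k=\rho(j-1)-(x_j-m)p_j\le j+\frac{4\ell}{\delta_j},$$
$$\sum_{k>j}(x_k-m)g_k=\rho(J-j-1)+(x_{j+1}-m)p_j\le J-j+\frac{4\ell}{\delta_j}.$$
Since $(1-j/J)^2j+(j/J)^2(J-j)=b_j$, these bounds imply
$$J\,\mathbb E\big[\partial_iV(X)^2\chi_j(U_i)^2\big]=\Big(1-\frac jJ\Big)^2\sum_{k\le j}v_k+\Big(\frac jJ\Big)^2\sum_{k>j}v_k\le(2s_i^2+4\kappa)b_j+\frac{8\kappa\ell}{\delta_j}.$$
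Multiplying by $\delta_j$ and using $b_j\delta_j\le1$ proves the claim. ∎

## 3 A Uniform Bound on the Monte Carlo Error

By Lemma 2.4, $x^*$ lies in the convex set
$$\mathcal X:=\{x\in\mathbb R^{d\times J}:0<\delta_{ij}(x)\le a_j\text{ for all }i,j\},$$
which does not depend on $V$. From now on we optimize over $\mathcal X$.

The Bregman divergence of $\psi$ at $x^*$ is
$$D(x):=\frac1{J-1}\sum_{i,j}\varphi\Big(\frac{\delta_{ij}(x)}{\delta_{ij}^*}\Big),\qquad\varphi(r):=r-1-\log r.$$
Define $A(x):=\frac12\|x-x^*\|^2+D(x)$ and $\Delta(x):=F(x)-F(x^*)$. Since $\nabla F(x^*)=0$, the difference $\Delta-D$ is the Bregman divergence of $f$ at $x^*$. Therefore
$$A(x)\le\Delta(x)\le\kappa A(x).\tag{3.1}$$

**Theorem 3.1.** Let $P$ be the uniform distribution on $[J]^d$. Let $\hat P$ be a random probability measure on $[J]^d$ such that, for some $\nu>0$,
$$\mathbb E\big[(E_{\hat P}[g]-E_P[g])^2\big]\le\nu\,E_P[g^2]\qquad\text{for all }g:[J]^d\to\mathbb R.\tag{3.2}$$
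For $h\in\mathbb R^{d\times J}$ define
$$\mathcal N(h):=\int\nabla V(x^*(u))\cdot h(u)\,(\hat P-P)(du).$$
Then there is a function $\Xi\ge0$ of $\hat P$ with $\mathbb E\,\Xi^2\le24\,\nu\kappa d\ell^2$ such that
$$|\mathcal N(x-x^*)|\le\Xi\sqrt{2A(x)}\qquad\text{for all }x\in\mathcal X.$$

*Remark.* The empirical measure of $M$ independent draws satisfies (3.2) with $\nu=1/M$. If one uses only the term $\frac12\|x-x^*\|^2$ in $A$, the corresponding bound on $\mathbb E\,\Xi^2$ is $\nu\kappa dJ$.

*Proof.* Let $h=x-x^*$ and let $\bar h_i$ be the mean of its $i$th row. We have
$$h_{ik}=\bar h_i-\sum_{j<J}\delta_{ij}(h)\chi_j(k),$$
because the two sides have the same mean and the same increments in $k$. Define
$$\omega_{i0}:=\int\partial_iV(x^*(u))\,(\hat P-P)(du),\qquad\omega_{ij}:=\int\partial_iV(x^*(u))\chi_j(u_i)\,(\hat P-P)(du),$$
$$\Xi^2:=\sum_i\Big(\omega_{i0}^2+\sum_{j=1}^{J-1}J\delta_{ij}^*a_j\,\omega_{ij}^2\Big).$$
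Then $\mathcal N(h)=\sum_i\big(\bar h_i\omega_{i0}-\sum_j\delta_{ij}(h)\omega_{ij}\big)$. The Cauchy–Schwarz inequality gives
$$\mathcal N(h)^2\le\Xi^2\Big(\sum_i\bar h_i^2+\frac1J\sum_{i,j}\frac{\delta_{ij}(h)^2}{\delta_{ij}^*a_j}\Big).\tag{3.3}$$

The first sum in (3.3) is at most $\|h\|^2$. For the second, note that
$$\varphi(r)=\int_1^r\frac{s-1}s\,ds\ge\frac{(r-1)^2}{2\max\{r,1\}}.$$
Both $x$ and $x^*$ belong to $\mathcal X$, so
$$\varphi\Big(\frac{\delta_{ij}(x)}{\delta^*_{ij}}\Big)\ge\frac{\delta_{ij}(h)^2}{2\delta_{ij}^*\max\{\delta_{ij}(x),\delta_{ij}^*\}}\ge\frac{\delta_{ij}(h)^2}{2\delta_{ij}^*a_j}.$$
The bracket in (3.3) is therefore at most $2A(x)$.

Finally, (3.2), Lemma 2.4 and $\sum_ja_j\le2\ell$ give
$$\mathbb E\,\Xi^2\le\nu\sum_i\Big(s_i^2+2\ell\,(2s_i^2+4\kappa+8\kappa\ell)\Big)\le\nu\kappa d\,(1+12\ell+16\ell^2)\le24\,\nu\kappa d\ell^2.\qquad∎$$

## 4 An Upper Bound on the Query Complexity

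For $u\in[J]^d$ let $f_u(x):=V(x(u))$. Its gradient with respect to $\langle\cdot,\cdot\rangle$ has entries $J\,\partial_iV(x(u))1_{u_i=j}$, and so costs one query. Set
$$L:=\kappa J,\qquad\eta:=\frac1{40L},\qquad M:=\lceil500L\rceil,\qquad N:=\big\lceil\log_2\big(J(4+\log\kappa)\big)\big\rceil.$$

**Algorithm.** Start from $y_{ij}=(j-\frac{J+1}2)/(J\sqrt\kappa)$ and perform the following round $N$ times.

1. Draw $M$ independent uniform elements of $[J]^d$, and let $\bar g$ be the average of $\nabla f_u(y)$ over them.
2. Set $x^0=y$. For $k=0,\dots,M-1$, draw a fresh uniform $u$ and compute
$$g^k=\nabla f_u(x^k)-\nabla f_u(y)+\bar g,\qquad x^{k+1}=\operatorname*{argmin}_{x\in\mathcal X}\Big\{\langle g^k,x\rangle+\psi(x)+\frac{\|x-x^k\|^2}{2\eta}\Big\}.$$
3. Replace $y$ by $M^{-1}\sum_{k=1}^Mx^k$.

After the last round, return $\hat q=q_y$.

**Theorem 4.1.** The algorithm makes at most $3MN$ gradient queries and satisfies
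$$\mathbb E\,\mathcal E(\hat q)\le\frac{4d\log^2(eJ)}J.$$
In particular, for $0<\epsilon\le d$ it achieves $\mathbb E\,\mathcal E(\hat q)\le\epsilon$ and $\mathbb E\,W_2^2(\hat q,q^*)\le2\epsilon$ with
$$O\Big(\frac{\kappa d}\epsilon\,\log^2\Big(\frac{ed}\epsilon\Big)\log\Big(\frac{ed\log(e\kappa)}\epsilon\Big)\Big)$$
queries.

*Remark.* The count depends on $d$ and $\epsilon$ only through the per-coordinate tolerance $\epsilon/d$. The minimization in step 2 uses no queries. It splits into $d$ convex problems in $J$ variables, each with a tridiagonal Hessian and upper bounds on the gaps.

*Proof.* **Gradient differences.** We have $\|\nabla f_u(x)-\nabla f_u(x^*)\|^2=J|\nabla V(x(u))-\nabla V(x^*(u))|^2$. Hence (2.1) gives
$$\mathbb E\|\nabla f_U(x)-\nabla f_U(x^*)\|^2\le2L\big(\Delta(x)-D(x)\big)\le2L\Delta(x).\tag{4.1}$$

**One round.** Condition on the point $y\in\mathcal X$ at which the round starts. Let $\hat P$ be the empirical measure of the draws in step 1, and let $\mathcal N$ and $\Xi$ be as in Theorem 3.1. Write
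$$g^k=\nabla f(x^k)+\xi+\zeta^k,\qquad\xi:=\bar g-\nabla f(y).$$
Given the past, $\zeta^k$ is the centered version of $\nabla f_u(x^k)-\nabla f_u(y)$. By (4.1), its conditional second moment is at most $4L(\Delta(x^k)+\Delta(y))$.

Next, $\langle\xi,h\rangle=\mathcal N(h)+\langle\xi',h\rangle$, where
$$\xi':=\int\big(\nabla f_u(y)-\nabla f_u(x^*)\big)(\hat P-P)(du),\qquad\mathbb E\|\xi'\|^2\le\frac{2L\Delta(y)}M.$$
Theorem 3.1 and (3.1) imply that, simultaneously for all $x\in\mathcal X$,
$$|\langle\xi,x-x^*\rangle|\le(\Xi+\|\xi'\|)\sqrt{2\Delta(x)}\le\tfrac12\Delta(x)+2\Xi^2+2\|\xi'\|^2.\tag{4.2}$$

Put $h^k:=x^k-x^*$ and $r^k:=x^{k+1}-x^k$. The optimality of $x^{k+1}$ gives
$$\langle g^k,h^{k+1}\rangle+\psi(x^{k+1})-\psi(x^*)\le\frac{\|h^k\|^2-\|h^{k+1}\|^2-\|r^k\|^2}{2\eta}.$$
Convexity and smoothness of $f$ give
$$f(x^{k+1})-f(x^*)\le\langle\nabla f(x^k),h^{k+1}\rangle+\frac\kappa2\|r^k\|^2.$$
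We add these two inequalities, and use $\kappa\le1/(2\eta)$ together with $-\langle\zeta^k,r^k\rangle\le\eta\|\zeta^k\|^2+\|r^k\|^2/(4\eta)$. The result is
$$\Delta(x^{k+1})\le\frac{\|h^k\|^2-\|h^{k+1}\|^2}{2\eta}-\langle\xi,h^{k+1}\rangle-\langle\zeta^k,h^k\rangle+\eta\|\zeta^k\|^2.$$

Now apply (4.2), take expectations, and average over $k$. With $\bar\Delta:=M^{-1}\sum_{k=1}^M\mathbb E\Delta(x^k)$ and $\|h^0\|^2\le2\Delta(y)$, we find
$$\Big(\frac12-4\eta L\Big)\bar\Delta\le\Big(\frac1{\eta M}+4\eta L\Big(1+\frac1M\Big)+\frac{4L}M\Big)\Delta(y)+2\,\mathbb E\,\Xi^2.$$
The coefficient on the left is $0.4$, and the coefficient of $\Delta(y)$ is at most $0.2$. By convexity and Theorem 3.1, the output $y^+\in\mathcal X$ of the round satisfies
$$\mathbb E\Delta(y^+)\le\frac12\Delta(y)+5\,\mathbb E\,\Xi^2\le\frac12\Delta(y)+\frac{d\ell^2}{4J}.\tag{4.3}$$

**Initialization.** The starting point has gaps $1/(J\sqrt\kappa)\le a_j$, so it lies in $\mathcal X$ and $\psi(y)=\frac d2\log\kappa$. Also $\mathbb Ey(U)=0$ and $\|y\|^2\le d/(12\kappa)$, so $f(y)\le V(0)+d/24$.

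On the other hand, $f(x^*)\ge\min V$, and Lemma 2.4 gives
$$H_i(x^*)\le\frac1{J-1}\sum_{j<J}\log(Ja_j)=\frac2{J-1}\log\frac{J^{J-1}}{(J-1)!}=\frac2{J-1}\sum_{j<J}j\log\Big(1+\frac1j\Big)\le2.$$
Thus initially $\Delta(y)\le d(4+\log\kappa)$.

After $N$ rounds, (4.3) gives $\mathbb E\Delta(y)\le d/J+d\ell^2/(2J)$. By Theorem 2.3,
$$\mathbb E\,\mathcal E(\hat q)\le\frac dJ\Big(1+\frac{\ell^2}2+4\ell\Big)\le\frac{4d\ell^2}J.$$
The last assertion follows by taking $J$ of order $(d/\epsilon)\log^2(ed/\epsilon)$ and applying Lemma 2.2. ∎

## 5 A Lower Bound on the Query Complexity

We now show that the rate in Theorem 4.1 is optimal up to logarithmic factors.

**Theorem 5.1.** There are absolute constants $c,C>0$ with the following property. Let $T\ge\kappa\ge2$ and $d\ge C\log^3T$. Consider any adaptive randomized algorithm that makes at most $T$ queries to $(V,\nabla V)$ and returns a probability measure $\hat q$. Then there is a $V$ that satisfies Assumption 2.1 and is minimized at $0$, for which
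$$\mathbb E\,W_2^2(\hat q,q^*)\ge\frac{c\,\kappa d}{T\log^{17}T}.$$

*Remark.* The theorem applies when $d$ is only of order $\log^3\kappa$. In that regime, approximating $q^*$ to inverse polylogarithmic accuracy requires at least $\kappa$ queries, whereas sampling from $\pi$ takes only polylogarithmically many [16]. The reason is that $\mathrm{KL}(q\|\pi)$ is sensitive to regions of tiny probability on which $V$ is very large.

### 5.1 The Hard Instances

Let $c_1>0$ be a sufficiently small absolute constant, and let $t$ be the largest solution of $t^{12}e^{-t^2/2}=c_1/T$. Decreasing $c_1$ makes $t$ as large as we wish, uniformly in $T$. Once $c_1$ is fixed, $t^2=O(\log T)$. In the estimates below, $c$ and $C$ denote absolute constants that do not depend on $c_1$. Define
$$\tau:=e^{-t^2/2},\qquad n:=\lceil36t^6\rceil,\qquad R:=\sqrt n+6t,\qquad K:=\lceil T/\kappa\rceil.$$
Then
$$K\le T,\qquad\kappa K\tau\le2T\tau=2c_1t^{-12}\le Cc_1n^{-2}.\tag{5.1}$$

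We first work in $\mathbb R^n$. Let $\mathcal U:=\{\pm n^{-1/2}\}^n$. For $w=(w_1,\dots,w_K)\in\mathcal U^K$ define
$$B_w:=\{z:|z|\le R,\ w_k\cdot z\le t\text{ for all }k\},\qquad\Phi_w:=\frac{\kappa-1}2\operatorname{dist}(\cdot,B_w)^2,\qquad V_w:=\frac12|\cdot|^2+\Phi_w.$$
If $\Pi_w$ denotes the projection onto $B_w$, then $\nabla\Phi_w=(\kappa-1)(\mathrm{Id}-\Pi_w)$. The map $\mathrm{Id}-\Pi_w$ is $1$-Lipschitz, so $V_w$ satisfies Assumption 2.1, and it is minimized at $0$. Let $q^w$ be its mean-field approximation.

Let $\gamma=\gamma_1^n$ be the standard Gaussian measure and let $Z\sim\gamma$. We will use the tail bound $\mathbb P(|Z|>\sqrt n+s)\le e^{-s^2/2}$ for $s\ge0$.

**Lemma 5.2.** For all $w,w'\in\mathcal U^K$:

1. For each $j$, $dq^w_j/d\gamma_1\le e^{1/n}$ on $\mathbb R$ and $dq^w_j/d\gamma_1\ge e^{-1/n}$ on $[-3t,3t]$.
2. $\big|E_{q^w}[\nabla V_{w'}]\big|\le2W_2(q^w,q^{w'})+C\kappa n\tau^9$.

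*Remark.* Smoothness alone gives Part 2 with the factor $\kappa$ in place of $2$. Removing this factor is what produces the sharp dependence on $\kappa$.

*Proof.* Condition on $Z_j=s$, where $|s|\le3t$. The event $|Z|>R$ then has probability at most $\tau^9$. Each event $w_k\cdot Z>t$ has probability at most $\exp(-(t-3t/\sqrt n)^2/2)\le2\tau$. The same bounds hold without conditioning.

Since $0\in B_w$,
$$\Phi_w(Z)\le\frac\kappa2\Big(R^2\sum_k1_{w_k\cdot Z>t}+|Z|^21_{|Z|>R}\Big).$$
We have $R^2\le4n$, and the fourth moment of $|Z|$ is at most $Cn^2$ with or without conditioning. By Cauchy–Schwarz, the right-hand side has mean at most $C\kappa nK\tau$ in both cases. In view of (5.1), for small $c_1$ and all $|s|\le3t$ we obtain
$$\kappa\,\mathbb P(Z\notin B_w\mid Z_j=s)\le\frac1{en},\qquad\mathbb E[\Phi_w(Z)\mid Z_j=s]\le\frac1{en},\qquad\mathbb E\,\Phi_w(Z)\le\frac1n.\tag{5.2}$$

**Part 1.** The measure $q^w$ minimizes $\mathrm{KL}(q\|\gamma)+E_q[\Phi_w]$ over product measures. Taking $q=\gamma$ shows that the minimum is at most $1/n$.

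By Lemma 2.2, $dq_j^w/d\gamma_1=e^{\sigma_j-\phi_j}$, where $\phi_j\ge0$ is the integral of $\Phi_w$ over the other marginals and $\sigma_j$ is a normalizing constant. Taking the logarithm and integrating against $q_j^w$ gives
$$\sigma_j=\mathrm{KL}(q_j^w\|\gamma_1)+E_{q^w}[\Phi_w]\in[0,1/n].$$
This proves the upper bound. The upper bound and (5.2) then give $\phi_j(s)\le e\,\mathbb E[\Phi_w(Z)\mid Z_j=s]\le1/n$ for $|s|\le3t$, which proves the lower bound.

**Part 2.** By Lemma 2.2, $E_{q^{w'}}[\nabla V_{w'}]=0$. The means of $q^w$ and $q^{w'}$ differ by at most $W_2(q^w,q^{w'})$. It remains to compare the two integrals of $\nabla\Phi_{w'}$, which we do by changing one marginal at a time.

At step $j$, let $\Gamma_j(s)$ be the integral of $\nabla\Phi_{w'}$ over the other coordinates, with the $j$th fixed at $s$. By Part 1, those coordinates have joint density at most $e$ with respect to the Gaussian measure. The map $\nabla\Phi_{w'}$ is $\kappa$-Lipschitz and vanishes on the convex set $B_{w'}$. Its increment along a segment is therefore at most $\kappa$ times the length of the part of the segment outside $B_{w'}$. For $s<s'$, (5.2) gives
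$$|\Gamma_j(s')-\Gamma_j(s)|\le\int_s^{s'}\Big(\frac1n+\kappa1_{|r|>3t}\Big)dr\le\frac{|s'-s|}n+\kappa(|s|-3t)_++\kappa(|s'|-3t)_+.$$
Integrate this against an optimal coupling of $q_j^w$ and $q_j^{w'}$, using Part 1 for the last two terms. Step $j$ then contributes at most $W_2(q^w,q^{w'})/n+C\kappa\tau^9$. Summing over $j$ completes the proof. ∎

### 5.2 Proof of Theorem 5.1

We first consider a deterministic algorithm for $V_w$, with $w$ uniform on $\mathcal U^K$.

**Reduction to probes.** A *probe* at a point $y$ with $|y|\le R$ reveals every pair $(k,w_k)$ for which $|w_k\cdot y|>t$. The answer to a query at $z$ is determined by $\Pi_w(z)$, which can be found by probes as follows.

Project $z$ onto the set defined by the ball and the constraints revealed so far, and probe the resulting point $y$. If no new index is revealed, then $y\in B_w$ and hence $y=\Pi_w(z)$. Otherwise repeat. Each repetition reveals a new index, so the entire run uses at most $T+K\le2T$ probes. The output $\hat q$ is a function of their transcript $\mathcal T$.

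For $v$ uniform on $\mathcal U$ and $|y|\le R$, Hoeffding's inequality and $n/R^2\ge1-12t/\sqrt n\ge1-2/t^2$ give
$$\mathbb P(|v\cdot y|>t)\le2e^{-t^2n/(2R^2)}\le2e\tau.\tag{5.3}$$
Let $\mathcal H$ be the set of $v\in\mathcal U$ such that $|v\cdot y|\le t$ at every probed point $y$. This set is symmetric. By (5.1) and (5.3), it contains a fraction at least $1-4eT\tau\ge3/4$ of $\mathcal U$.

The set of $w$ consistent with a given transcript is a product set. Hence, given $\mathcal T$, the unrevealed vectors $w_k$ are independent and uniform on $\mathcal H$. The same reasoning applies after each probe, so a given index is revealed with probability at most $2T\cdot\frac43\cdot2e\tau\le\frac13$.

**Effect of the unrevealed constraints.** Let $w'$ be a conditionally independent copy of $w$ given $\mathcal T$, and put
$$Y:=E_{q^w}[\nabla V_{w'}].$$
Write $\mathbb E'$ for expectation given $(\mathcal T,w)$. Under $\mathbb E'$ the unrevealed $w_k'$ are independent centered unit vectors, so they are orthonormal in $L^2$. Bessel's inequality gives
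$$\mathbb E'|Y|^2\ge\sum_{k\text{ unrevealed}}\big(\mathbb E'[w_k'\cdot Y]\big)^2.\tag{5.4}$$

Fix an unrevealed $k$. Let $B^-$, $\Pi^-$ and $V^-$ be the set, projection and potential obtained from $w'$ by deleting the $k$th constraint. They are conditionally independent of $w_k'$, so $\mathbb E'\big[w_k'\cdot E_{q^w}[\nabla V^-]\big]=0$. For every $z$,
$$w_k'\cdot\big(\nabla V_{w'}(z)-\nabla V^-(z)\big)=(\kappa-1)\,w_k'\cdot\big(\Pi^-(z)-\Pi_{w'}(z)\big)\ge(\kappa-1)\big(w_k'\cdot\Pi^-(z)-t\big)_+.$$
Indeed, the two projections coincide when $w_k'\cdot\Pi^-(z)\le t$, and $w_k'\cdot\Pi_{w'}(z)\le t$ always holds.

The right-hand side is at least $\kappa/(2t)$ when $z\in B^-$ and $w_k'\cdot z\ge t+1/t$. Lemma 5.2 therefore gives
$$\mathbb E'[w_k'\cdot Y]\ge\frac\kappa{2et}\,\mathbb E'\Big[\mathbb P_{v,Z}\big(v\in\mathcal H,\ Z\in B^-\cap[-3t,3t]^n,\ v\cdot Z\ge t+1/t\big)\Big],$$
where $v$ is uniform on $\mathcal U$ and independent of $Z$.

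For each $v$, the variable $v\cdot Z$ is standard normal. Thus the event $\{v\in\mathcal H,\ v\cdot Z\ge t+1/t\}$ has probability at least $c\tau/t$. We remove two events from it.

- The event that $Z$ lies outside the ball of radius $R$ or outside the cube has probability at most $(2n+1)\tau^9$.
- The event $\{|Z|\le R,\ Z\notin B^-,\ v\cdot Z>t\}$ has probability at most $K\tau\cdot2e\tau\le2ec_1t^{-12}\tau$, by (5.1) and (5.3).

For large $t$, these together account for at most half of $c\tau/t$. Hence $\mathbb E'[w_k'\cdot Y]\ge c\kappa\tau/t^2$. On average at least $2K/3$ indices are unrevealed, so (5.4) gives
$$\mathbb E|Y|^2\ge cK\kappa^2\tau^2/t^4.$$

We now apply Part 2 of Lemma 5.2. For large $t$, its remainder $C\kappa n\tau^9$ is negligible compared with $\kappa\tau/t^2$. Since $(\mathcal T,w)$ and $(\mathcal T,w')$ have the same law, the triangle inequality gives
$$4\,\mathbb E\,W_2^2(\hat q,q^w)\ge\mathbb E\,W_2^2(q^w,q^{w'})\ge\frac{cK\kappa^2\tau^2}{t^4}\ge\frac{c\,c_1^2\,\kappa}{T\,t^{28}}.\tag{5.5}$$

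**Passing to dimension $d$.** We may assume $d\ge n$, because $n=O(\log^3T)$. Form $\lfloor d/n\rfloor$ disjoint blocks of $n$ coordinates. Let $V$ be the sum of independent random potentials $V_w$, one on each block, and of $\frac12|\cdot|^2$ on the remaining coordinates.

Then $q^*$ is the product of the optimizers for the blocks and a standard Gaussian. Moreover, $W_2^2(\hat q,q^*)$ is at least the sum of the squared distances between the block marginals.

If we fix the algorithm's internal randomness and all blocks but one, we obtain a deterministic $T$-query algorithm for the remaining block. Thus (5.5) applies to every block. The average of $\mathbb EW_2^2(\hat q,q^*)$ over $V$ is therefore at least $c\,c_1^2\kappa d/(Tt^{34})$, and some $V$ attains this value. Since $t^2=O(\log T)$, the theorem follows. ∎

### 5.3 Combining the Upper and Lower Bounds

**Corollary 5.3.** The inequalities (1.1) hold.

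*Proof.* The first inequality is Theorem 5.1, and the second follows from Lemma 2.2.

For the third, let $J=\lfloor T/(C'\kappa\log T)\rfloor$ with $C'$ a large absolute constant. If $J\ge2$, then $3MN\le T$ and Theorem 4.1 gives the claim. Otherwise $T<2C'\kappa\log T$. In this case we make no queries and return $q_y$ for the starting point of the algorithm with two atoms per coordinate. Its error is $O(d\log(e\kappa))=O(\kappa d\log^2T/T)$. ∎

## 6 Application to Sample Average Approximation

The methods of [3, 8] fix the random draws before optimizing, which allows the use of deterministic solvers. We show that this approach extends to the nonparametric mean-field problem.

For each coordinate $i$, let $(U_i^1,\dots,U_i^J)$ be a uniformly random permutation of $[J]$, independently over $i$. The points $U^1,\dots,U^J\in[J]^d$ form a Latin hypercube sample [18]. Define
$$\hat F(x):=\frac1J\sum_{k=1}^JV(x(U^k))+\psi(x).$$
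Thus $\hat F$ is the mean energy of $J$ particles in $\mathbb R^d$ whose ranks in each coordinate are frozen, minus the sum of their spacing entropies.

**Theorem 6.1.** Let $\epsilon^{\rm opt}\ge0$, and suppose that $\hat x\in\mathcal X$ satisfies $\hat F(\hat x)\le\inf_{\mathcal X}\hat F+\epsilon^{\rm opt}$ almost surely. Then
$$\mathbb E\,W_2^2(q_{\hat x},q^*)\le\frac{400\,\kappa d\log^2(eJ)}J+8\epsilon^{\rm opt},\qquad\mathbb E\,\mathcal E(q_{\hat x})\le\frac{100\,\kappa^2d\log^2(eJ)}J+2\kappa\epsilon^{\rm opt}.$$

*Remark.* After division by $d$, the first bound controls the average squared error of the marginals, with no dependence on the dimension. It does not give a dimension-free bound for the worst marginal. Every atom appears in exactly one draw, so the first term of $\hat F$ is $1$-strongly convex and $\kappa$-smooth for every realization. Accelerated proximal gradient descent therefore minimizes $\hat F$ in $\widetilde O(\sqrt\kappa)$ passes over the draws.

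*Proof.* By Lemma B.1, the empirical measure of $U^1,\dots,U^J$ satisfies (3.2) with $\nu=1/(J-1)\le2/J$. Theorem 3.1 then gives $\mathbb E\,\Xi^2\le48\kappa d\ell^2/J$.

Let $h=\hat x-x^*$. We have $J^{-1}\sum_k|h(U^k)|^2=\|h\|^2$. Since $\nabla F(x^*)=0$, we also have $\langle\nabla\hat F(x^*),h\rangle=\mathcal N(h)$. Strong convexity of $V$ and Theorem 3.1 give
$$\epsilon^{\rm opt}\ge\hat F(\hat x)-\hat F(x^*)\ge A(\hat x)+\mathcal N(h)\ge A(\hat x)-\Xi\sqrt{2A(\hat x)}\ge\tfrac12A(\hat x)-\Xi^2.$$
Therefore
$$\mathbb EA(\hat x)\le96\kappa d\ell^2/J+2\epsilon^{\rm opt}.$$
By Theorem 2.3, Lemma 2.2 and (3.1),
$$W_2^2(q_{\hat x},q^*)\le2\|h\|^2+4\mathcal E(q_{x^*})\le4A(\hat x)+\frac{16d\ell}J,\qquad\mathcal E(q_{\hat x})\le\kappa A(\hat x)+\frac{4d\ell}J.$$
Taking expectations proves both claims. ∎

## 7 Conclusion

Theorems 4.1 and 5.1 show that, for $T\ge\kappa\ge2$ and $d\ge C\log^3T$, the minimax error of nonparametric mean-field variational inference with $T$ queries is $\kappa d/T$ up to powers of $\log T$. This holds both for the excess KL divergence and for the squared Wasserstein distance. The upper bound combines a discretization that needs only convexity (Theorem 2.3) with a noise bound that uses the curvature of the entropy (Theorem 3.1). The same two tools give a fixed-draw method whose average error per coordinate does not grow with the dimension (Theorem 6.1). We have not optimized the logarithmic factors, and the lower bound does not cover $d<C\log^3T$, where quadrature may outperform Monte Carlo.

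## Appendix A Proof of Lemma 2.2

Sublevel sets of $\mathrm{KL}(\cdot\|\pi)$ are weakly compact, the product measures form a weakly closed set, and the standard Gaussian has finite divergence from $\pi$. Hence a minimizer $q^*$ exists. Since $\pi$ has Gaussian tails, every measure with finite divergence from $\pi$ has a finite second moment. In particular, each $V_i$ is finite, differentiable and strongly convex.

With the other marginals fixed, the objective equals a constant plus the divergence of $q_i$ from the density proportional to $e^{-V_i}$. This proves Part 1. Translations preserve entropy, so $a\mapsto E_{q^*}[V(\cdot+a)]$ is minimized at $a=0$. This proves Part 2.

For Part 3, let $q$ be a product measure with $\mathcal E(q)<\infty$. The $W_2$-geodesic $(q^s)_{s\in[0,1]}$ from $q^*$ to $q$ interpolates the quantile functions of the marginals linearly, so it consists of product measures. Along it, the negative entropy is convex [17], and $s\mapsto E_{q^s}[V]$ is strongly convex with modulus $W_2^2(q,q^*)$. Thus
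$$\mathcal F(q^*)\le\mathcal F(q^s)\le(1-s)\mathcal F(q^*)+s\mathcal F(q)-\frac{s(1-s)}2W_2^2(q,q^*).$$
Rearranging, dividing by $s$ and letting $s\downarrow0$ proves Part 3, which also implies uniqueness. ∎

## Appendix B Variance of a Latin Hypercube Sample

The following inequality is due to Owen [21]. We include the short proof.

**Lemma B.1.** For $U^1,\dots,U^J$ as in Section 6 and any $g:[J]^d\to\mathbb R$, the average $J^{-1}\sum_kg(U^k)$ has mean $E_P[g]$ and variance at most $\operatorname{Var}_P(g)/(J-1)$.

*Proof.* Each $U^k$ has law $P$. For $k\ne l$, the transition matrix from $U^k$ to $U^l$ is the $d$-fold tensor power of $(\mathbf 1\mathbf 1^{\top}-I)/(J-1)$. This matrix is symmetric. On centered functions its eigenvalues are $(-1/(J-1))^r$ with $r\ge1$, and all of these are at most $(J-1)^{-2}$. The variance of the average is therefore at most
$$\Big(\frac1J+\frac{J-1}J\cdot\frac1{(J-1)^2}\Big)\operatorname{Var}_P(g)=\frac{\operatorname{Var}_P(g)}{J-1}.\qquad∎$$
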